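\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\congest}{\ensuremath{\mathcal{CONGEST}}\xspace}
\newcommand{\whp}{w.h.p.\@\xspace}
\newcommand{\Algo}{\ensuremath{\mathcal{A}_{\mathsf{Ins}}}\xspace}

\title{Insertions Suffice: A Simple Distributed Algorithm for\\
Hamiltonian Cycles in $G(n,p)$ with $p\ge 60\sqrt{(\log n)/n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turau showed that a synchronous network $G(n,p)$ with
$p\ge(\log n)^{3/2}/\sqrt n$, unique identifiers and one distinguished node can
\whp compute a Hamiltonian cycle in $O(\log n)$ rounds, with $O(\log n)$ bits
per message and per node. We give a short proof of this result in the same
model. Our algorithm starts from a single node and repeats just one of Turau's
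steps, the insertion of nodes between consecutive nodes of the current cycle.
The analysis rests on the observation that a node has no influence on the cycle
until it is inserted, and it uses no tool beyond the Chernoff bound. It applies
to the larger range $p\ge60\sqrt{(\log n)/n}$.
\end{abstract}

\section{Introduction}

In the random graph $G(n,p)$ each pair of the $n$ nodes is joined independently
with probability $p$. This graph becomes Hamiltonian when $p$ is about
$(\log n)/n$ \cite{Posa,KS}. If the graph is also the communication network, one
can ask how quickly its nodes can agree on a Hamiltonian cycle when messages are
short and no node can store more than a few identifiers.

Turau \cite[Theorem~1]{Turau} showed that $O(\log n)$ rounds are enough for
$p\ge(\log n)^{3/2}/\sqrt n$. His algorithm has five parts. It builds a BFS
tree, grows a short path, closes the path into a cycle, inserts most nodes
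concurrently, and then adds the last $O(\log n)$ nodes one at a time. The last
part reverses segments of the cycle, for which it needs a coordinator and a
numbering of the nodes. The analysis splits $G(n,p)$ into $\Theta(\log n)$
sparser random graphs and takes thirteen lemmas.

We show that the fourth part alone does the whole job. Algorithm \Algo repeats
Turau's concurrent insertion step, starting from one node. Throughout, $\log$
denotes the natural logarithm.

\begin{theorem}\label{thm:main}
Let $G=G(n,p)$ with $60\sqrt{(\log n)/n}\le p\le1$, with unique identifiers and
a distinguished node. In the synchronous model, Algorithm \Algo computes a
Hamiltonian cycle of $G$ with probability $1-O(1/n)$. It always halts within
$O(\log n)$ rounds, and it uses $O(\log n)$ bits per message and $O(\log n)$
bits of memory per node.
\end{theorem}

For large $n$ this range contains every $p\ge(\log n)^{3/2}/\sqrt n$, so the
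smaller algorithm has all the guarantees of Turau's theorem. The range also
reaches, up to a constant factor, the value $\sqrt{(\log n)/n}$ suggested in the
conclusion of \cite{Turau}. The proof consists of one deterministic observation
and two probability estimates. It uses none of the lemmas of \cite{Turau}.

\subsection{Related Work}

Levy, Louchard and Petit \cite{LLP} gave a distributed algorithm for
$p=\omega(\sqrt{\log n}/n^{1/4})$ with expected running time
$O(n^{3/4+\epsilon})$. Like the PRAM algorithm of MacKenzie and Stout \cite{MS},
it patches paths into an initial cycle. Chatterjee et al.\ \cite{CFPP} use
rotations and merge cycles to obtain $\tilde O(n^\delta)$ rounds for
$p=c(\log n)/n^\delta$, where $0<\delta\le1$ and $c$ is large. Ghaffari and Li
\cite{GL} handle random graphs of sufficiently large logarithmic degree in
$2^{O(\sqrt{\log n})}$ rounds, without a bound on local memory. Rybicki,
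Verbitsky and Zhukovskii \cite{RVZ} transfer Turau's result to anonymous
networks. They use it as a black box and describe it as the state of the art.

The closest work is \cite{Turau}. Our insertion step is the ``middle phase'' of
Section~4.4 of that paper, and our contribution is the analysis that makes the
other phases unnecessary. Two familiar ideas enter this analysis. One is the
leave-one-out, or cavity, argument, which compares a random system with the same
system after deleting one element. The other is a union bound over the sets in
which a growth process could be stuck, as in the textbook proof that $G(n,p)$ is
connected.

\section{Computational Model and Assumptions}

We use the model of \cite{Turau}, the synchronous \congest model \cite{Peleg}
with bounded memory. The nodes of $G=(V,E)$ have distinct identifiers of
$O(\log n)$ bits and can make private random choices. In a round, a node may
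send $O(\log n)$ bits over each incident edge. It then reads the messages of
that round and computes, using $O(\log n)$ bits of memory. One node $v_0$, fixed
independently of the edges, knows that it is distinguished. The nodes know their
degrees, but neither $n$ nor $p$. At the end, each node must know its successor
and its predecessor on the Hamiltonian cycle.

Probabilities refer to both the graph and the choices of the nodes, and \whp
means with probability $1-o(1)$. In all estimates $n$ is sufficiently large.

\section{Informal Description of Algorithm \Algo}

The algorithm maintains an oriented cycle $C$. We allow the degenerate cycles
consisting of one node or of two adjacent nodes. A \emph{slot} of $C$ is an
ordered pair $(u,w)$ in which $w$ is the successor of $u$. Thus a cycle with $c$
nodes has $c$ slots, and the initial cycle has the single slot $(v_0,v_0)$. A
node outside $C$ \emph{fits} the slot $(u,w)$ if it is adjacent to both $u$ and
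$w$.

In each phase, every node outside $C$ proposes to a random slot that it fits,
and every slot that receives proposals accepts one of them. If at least half of
the slots accept a node, the cycle grows by a factor of at least $3/2$. This can
happen only $O(\log n)$ times. In any other phase most slots receive no
proposal. Had an outside node chosen one of those, it would have been inserted.
So it should be hard for a node to stay outside during many such phases.
Section~\ref{sec:analysis} turns this into a proof.

\section{Formal Description}\label{sec:formal}

Each node has variables $next$ and $prev$, initially $null$, except that
$v_0.next=v_0$. A node is on $C$ if and only if its variable $next$ is not
$null$. A phase consists of three rounds.

\begin{enumerate}
\item Each node $u$ on $C$ sends the pair $(u,u.next)$ to all its neighbors. A
  node $w$ that receives $(u,w)$ sets $w.prev:=u$.
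\item Each node $v$ outside $C$ considers the received pairs $(u,w)$ for which
  it has also heard from $w$. These are the slots that $v$ fits. If there are
  any, $v$ selects one uniformly at random, stores it, and sends a proposal
  to $u$.
\item Each node $u$ that has received proposals selects one sender $v$ uniformly
  at random, sets $u.next:=v$, and notifies $v$. Node $v$ sets $v.next:=w$,
  where $(u,w)$ is its stored slot.
\end{enumerate}
A node whose degree has $\ell$ binary digits halts after $110\ell$ phases.

Every node proposes to at most one slot, and every slot accepts at most one
node. Hence a phase replaces some slots $(u,w)$ by paths $u,v,w$ of $G$, with
distinct new nodes $v$, and $C$ remains a cycle. We say that the other slots
\emph{survive} the phase. A slot survives if and only if it receives no
proposal.

\section{Analysis of Algorithm \Algo}\label{sec:analysis}

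In this section we disregard the halting rule. We have $np^2\ge3600\log n$, and
we put $T=\lceil75\log n\rceil$. Let $C_t$ be the cycle after phase $t$ and
$|C_t|$ its number of nodes, so $|C_0|=1$. Phase $t$ is \emph{slow} if
$|C_t|<\frac32|C_{t-1}|$. Equivalently, more than half of the slots of $C_{t-1}$
survive it.

For the analysis, fix an order of $V$ and generate the random choices from
independent numbers $r_{v,t}$ and $r'_{v,t}$, uniform in $[0,1)$. If $v$ fits
$d\ge1$ slots in phase $t$, it lists them by their first nodes and proposes to
slot number $\lfloor d\,r_{v,t}\rfloor+1$. A slot accepts the proposer $v$ with
the smallest $r'_{v,t}$; ties have probability zero. Different slots have
disjoint sets of proposers, so this gives the distribution prescribed in
Section~\ref{sec:formal}.

The algorithm inspects the same edges again and again, so its phases are not
independent. We deal with this by running it on subgraphs. For
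$v_0\in S\subseteq V$, the \emph{$S$-run} is the execution on the induced graph
$G[S]$ with the same random numbers. Its cycles are denoted by $C^S_t$. The
actual execution is the $V$-run.

A node $v\notin S$ takes no part in the $S$-run. However, its edges to $S$ and
the number $r_{v,t}$ determine the slot of $C^S_{t-1}$, if any, to which it
would propose. We call this slot its \emph{virtual proposal}. Node $v$
\emph{hits} the $S$-run in phase $t$ if it has a virtual proposal and this slot
survives phase $t$ of the $S$-run.

\begin{lemma}\label{lem:restrict}
Suppose that all nodes of $C_t$ belong to $S$. Then $C^S_i=C_i$ for all
$i\le t$, and no node outside $S$ hits the $S$-run in any of the phases
$1,\dots,t$.
\end{lemma}
\begin{proof}
Clearly $C^S_0=C_0$. Let $1\le i\le t$ and assume $C^S_{i-1}=C_{i-1}$. In phase
$i$ the nodes of $S$ make the same proposals in both runs. A slot without
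proposals in the $V$-run therefore has none in the $S$-run. Any other slot
accepts, in the $V$-run, the proposer $v$ with the smallest $r'_{v,i}$. This
node lies on $C_t$, hence in $S$, so the slot also accepts it in the $S$-run.
Thus $C^S_i=C_i$.

It follows that up to phase $t$ the virtual proposals of a node outside $S$ are
its actual proposals in the $V$-run. A slot that receives a proposal does not
survive, so none of them is a hit.
\end{proof}

The $S$-run is determined by $G[S]$ and the random numbers of the nodes in $S$.
For a fixed set $S$, the following two facts therefore hold \emph{conditionally
on the entire $S$-run}.

\begin{itemize}
\item[(A)] The edges between $S$ and $V\setminus S$ and the numbers $r_{v,t}$
  with $v\notin S$ are independent and have their original distributions. In
  particular, different nodes outside $S$ hit independently.
\item[(B)] The $c$ slots of a cycle $C^S_t$ can be partitioned into three
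  \emph{classes}, each consisting of pairwise node-disjoint slots, because the
  edges of a cycle are $3$-colorable. A node $v\notin S$ fits the slots of one
  class independently, each with probability $p^2$ (or $p\ge p^2$ if $c=1$).
\end{itemize}

We treat slow phases according to the number $c$ of nodes with which they start.

\subsection{The case $c<n/30$}

While the cycle is small, slow phases are unlikely to occur at all, since one of
the many outside nodes would hit.

\begin{lemma}\label{lem:small}
With probability at least $1-T/n^2$, every slow phase $t\le T$ satisfies
$|C_{t-1}|\ge n/30$.
\end{lemma}
\begin{proof}
A slow phase that starts with fewer than $n/30$ nodes ends with fewer than
$n/20$. Fix $t\le T$ and a set $S\ni v_0$ of size $s\le n/20$. Let $B_{t,S}$ be
the event that phase $t$ is slow and $C_t$ has node set $S$. By
Lemma~\ref{lem:restrict}, this event implies that
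\begin{itemize}
\item[(i)] phase $t$ of the $S$-run is slow and ends with $s$ nodes, and
\item[(ii)] no node outside $S$ hits the $S$-run in phase $t$.
\end{itemize}
Condition on an $S$-run satisfying (i). Then $C^S_{t-1}$ has more than $2s/3$
slots, so one of its classes has more than $s/5$. By (B), a node $v\notin S$ has
a virtual proposal with probability at least
\[
  1-(1-p^2)^{s/5}\ \ge\ 1-e^{-sp^2/5}\ \ge\ \tfrac12\min\{1,\ sp^2/5\}.
\]
The distribution of the neighborhood of $v$ on $C^S_{t-1}$ is invariant under
cyclic shifts, and $v$ chooses uniformly among the slots it fits. So all slots
are equally likely to be its virtual proposal. More than half of them survive.
Hence $v$ hits with probability at least
\[
  x=\min\{1/4,\ sp^2/20\}.
\]
By (A), event (ii) has conditional probability at most $e^{-x(n-s)}$. Therefore
\[
  \sum_{S:\,|S|=s}\Pr[B_{t,S}]\ \le\ \binom ns e^{-x(n-s)}.
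\]
If $x=1/4$, then $x(n-s)\ge19n/80$, while
$\binom ns\le(en/s)^s\le(20e)^{n/20}\le e^{n/5}$. Otherwise
$x(n-s)\ge19snp^2/400\ge171s\log n$, while $\binom ns\le n^s$. In both cases the
sum is at most $n^{-3}$. Summing over $s$ and $t$ proves the lemma.
\end{proof}

\subsection{The case $c\ge n/30$}

Once the cycle is large, each slow phase gives an outside node a constant chance
to hit. Call a phase \emph{useful} if it is slow and starts with at least $n/30$
nodes. Call a run \emph{good} if at least $72\log n$ of its first $T$ phases are
useful.

\begin{lemma}\label{lem:large}
For each node $v\ne v_0$, the probability that the $V$-run is good and $v$ is
not on $C_T$ is at most $2/n^2$.
\end{lemma}
\begin{proof}
Let $S=V\setminus\{v\}$. By Lemma~\ref{lem:restrict}, the event in question
implies that the $S$-run is good and that $v$ does not hit it in any phase
$t\le T$. Condition on a good $S$-run.

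Consider a useful phase $t\le T$ of this run. Put $c=|C^S_{t-1}|$ and
$\mu=cp^2\ge120\log n$. Each of the three classes has at most $c/2$ slots, and
some class contains at least $c/6$ surviving slots. By (B) and the Chernoff
bound (Lemma~\ref{lem:chernoff}, with $M=\mu/2$ and $M=\mu/6$), the statement
\begin{equation}\label{eq:fit}
  \text{$v$ fits at most $3\mu$ slots of $C^S_{t-1}$, and at least $\mu/12$ of
  these survive}
\end{equation}
fails with probability at most $3e^{-\mu/6}+e^{-\mu/48}\le4n^{-5/2}$. Thus
\eqref{eq:fit} holds for all useful phases $t\le T$, except with probability at
most $4Tn^{-5/2}$.

Now also fix the edges of $v$, such that \eqref{eq:fit} holds for all these
phases. Whether $v$ hits in phase $t$ then depends only on $r_{v,t}$. So hits in
different phases are independent, and each useful phase $t\le T$ yields a hit
with probability at least $(\mu/12)/(3\mu)=1/36$. Altogether, the probability of
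no hit is at most
\[
  4Tn^{-5/2}+(1-1/36)^{72\log n}\ \le\ 2/n^2. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The cycle never shrinks, and a phase that is not slow multiplies its size by at
least $3/2$. Hence at most $\log n/\log(3/2)<3\log n$ phases are not slow, and
at least $72\log n$ of the first $T$ phases are slow. By Lemma~\ref{lem:small},
the $V$-run is good with probability at least $1-T/n^2$. By
Lemma~\ref{lem:large} and a union bound over the nodes, $C_T$ is a Hamiltonian
cycle with probability at least $1-T/n^2-2/n$. In that case the cycle does not
change any more, and phase $T+1$ gives every node its correct predecessor.

Next consider the halting rule. Each degree is binomial with mean
$(n-1)p\ge2\sqrt n$. By Lemma~\ref{lem:chernoff}, all degrees exceed $\sqrt n$,
except with probability at most $ne^{-\sqrt n/4}$. Then every node executes at
least $55\log_2n\ge T+1$ phases, so the rule does not affect the first $T+1$
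phases. The total failure probability is therefore $O(1/n)$. On the other hand,
all degrees are less than $n$, so every node always halts within
$330(\log_2n+1)$ rounds.

A message contains at most two identifiers. A node stores a constant number of
identifiers and counters. To make the selections in rounds 2 and 3, it counts
the eligible messages, draws a random index, and scans the messages again, so it
stores no list. Hence messages and memory take $O(\log n)$ bits. \qed

\section{Conclusion}

For $p\ge60\sqrt{(\log n)/n}$, concurrent insertions alone \whp produce a
Hamiltonian cycle of $G(n,p)$ in $O(\log n)$ rounds. The proof needs no fresh
edges for each phase, because deleting nodes that are still outside the cycle
leaves its history unchanged. We have not optimized the constants. The argument
does not address $p=o(\sqrt{(\log n)/n})$, where a node is expected to fit only
$o(\log n)$ slots of a given cycle.

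\appendix
\section{Well Known Results}

The only external result used in the proof is the following consequence of
\cite[Theorem~2.1]{JLR}.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X$ be a binomial random variable and $M>0$.
\begin{enumerate}
\item If $E[X]\le M$, then $\Pr[X\ge2M]\le e^{-M/3}$.
\item If $E[X]\ge M$, then $\Pr[X\le M/2]\le e^{-M/8}$.
\end{enumerate}
\end{lemma}

\end{document}
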